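# Sherali–Adams Integrality Gaps from Girth Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that on every graph of girth at least $g$, the Sherali–Adams relaxation of MAX CUT has value at least $1-O(\log(rg)/g)$ after $r$ rounds. We assume nothing about the size of the graph, its degrees, or the density of its subgraphs. For $g\le r\le 2^g$ the error term is optimal up to a constant factor. Charikar, Makarychev and Makarychev obtained the square root of this error term, and only for locally sparse graphs such as pruned random graphs. Our bound gives explicit instances with integrality gap $\Omega(\log n/(\log r+\log\log n))$ for Sparsest Cut and Multicut, and with gap $2-\varepsilon$ for MAX CUT after $n^{\Omega(\varepsilon/\log(1/\varepsilon))}$ rounds.

We obtain the local distributions as marginals of a single signed measure, so they are automatically consistent. The measure is built from a finitely dependent coloring and a signed distribution over sparse subgraphs. The main work is to show that its small marginals are nonnegative.

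## 1 Introduction

A solution to $r$ rounds of the Sherali–Adams hierarchy [13] assigns a distribution of integral solutions to every set of about $r$ variables. These distributions must agree exactly wherever the sets overlap. Graphs without short cycles are a natural source of integrality gaps, since they look like trees near every vertex. This paper determines how many rounds a given girth can defeat.

De la Vega and Kenyon-Mathieu [5] used graphs of large girth to show that the gap for MAX CUT stays close to 2 for a sublogarithmic number of rounds. Charikar, Makarychev and Makarychev [3] reached polynomially many rounds by rounding local SDP solutions with a random hyperplane. On random regular graphs with a few edges removed, their solution has value

$$1-O\left(\sqrt{\frac{\log r+\log\log n}{\log n}}\right).$$

For Sparsest Cut they proved the two lower bounds $\Omega(\sqrt{\log n/(\log r+\log\log n)})$ and $\Omega(\log n/(r+\log\log n))$. Ghosh and Tulsiani [6] extended the approach to all constraint satisfaction problems, for $\Omega(\log n/\log\log n)$ rounds. In the other direction, O'Donnell and Schramm [12] and Hopkins, Schramm and Trevisan [9] showed that $n^\gamma$ rounds give nontrivial guarantees for MAX CUT.

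The method of [3] has two limitations. First, hyperplane rounding loses a square root. Second, the analysis needs small subgraphs to decompose into paths of length $\Omega(\log n)$, a property of random graphs identified in [1]. Girth does not imply this property. Subdividing a cubic graph of logarithmic girth gives a graph on $k\ge g^2$ vertices that has girth $g$ and branches every $O(g/\log k)$ steps. When $g=\Theta(\log n)$ and $k=n^\gamma$, this is a constant number of steps.

We remove both limitations. On every graph of girth at least $g$, the MAX CUT relaxation has value at least $1-O(\log(rg)/g)$ after $r$ rounds. On the Ramanujan graphs of Lubotzky, Phillips and Sarnak [11], a variant of the argument of [12] shows that the value is at most $1-\Omega(\min\{1,\log r/g\})$. So the tradeoff is tight for $g\le r\le 2^g$. For smaller $r$, we do not know whether the term $\log g$ is needed.

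For Sparsest Cut we get the gap $\Omega(\log n/(\log r+\log\log n))$ on every regular expander of logarithmic girth. This is the square of the first bound of [3], and it also subsumes the second.

Our starting point is the random experiment of [5] and [3, Section 9]: delete each edge with probability $\mu$, and propagate labels along the surviving short paths. The resulting local distributions are only approximately consistent, and the repair in [3] multiplies the error by $2^{\Theta(r)}$. We instead keep consistency exact and allow negative probabilities in the intermediate steps.

1. For a graph that decomposes into long paths, we construct a signed measure whose marginals can be computed locally (Section 4). We reweight the classical high-temperature expansion, somewhat as in pseudo-calibration [2], so that long paths cancel exactly. The weights come from the finitely dependent colorings of Holroyd and Liggett [8] and Holroyd, Hutchcroft and Levy [7].

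2. For an arbitrary graph of large girth, we construct a signed distribution over subgraphs that decompose into long paths (Section 5). Each such subgraph may miss most of the edges. Nevertheless, on a closed subgraph with $N$ vertices, the signed distribution behaves like deletion at rate $O(\log N/g)$.

3. We apply both constructions after the random deletion (Section 6). Negative terms appear only if long paths survive. This is unlikely even when we condition on the labels, so the marginals are nonnegative.

Section 3 states the general theorem. Sections 7–9 apply it to MAX CUT, Vertex Cover, Sparsest Cut, Multicut, Unique Games and general constraint satisfaction problems.

## 2 Preliminaries

Suppose that for every set $T$ of at most $k$ vertices we have a distribution $\mathcal D_T$ of labelings $(x_v)_{v\in T}$. The family is *consistent* if $\mathcal D_Q$ is the marginal of $\mathcal D_T$ whenever $Q\subset T$. We use the Sherali–Adams relaxation of the cut polytope as defined in [3, Section 2], and we call its variables $y_{uv}$.

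**Lemma 2.1** ([5]; see [3, Lemma 2.1]). *Given consistent distributions of $\pm1$ labelings on sets of size at most $2r+3$, the vector $y_{uv}=\Pr(x_u\ne x_v)$ is feasible after $r$ rounds.*

Conversely, a vector that is feasible after $r\ge2$ rounds arises in this way from consistent distributions on sets of size $r$. To see this, fix a root $o$ and take the joint distributions of the variables $y_{ov}$. The lifted triangle inequalities force $y_{uv}=y_{ou}\oplus y_{ov}$.

We write $|H|$ for the number of edges of a graph $H$. The graph $H\setminus B$ is obtained by deleting the edges in $B$ and keeping all vertices. A *leaf* is a vertex of degree 1, and a *branch vertex* is a vertex of degree at least 3. The *core* of $H$ is its largest leafless set of edges. A path is *bare* in $H$ if its inner vertices have degree 2 in $H$. A *segment* is a maximal bare path, possibly closed.

In a graph of girth at least $g$, a non-backtracking walk of length less than $g$ is a path. A path of length less than $g/2$ is determined by its ends.

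**Lemma 2.2.** *In a graph with $a$ leaves and cycle rank $c$, the degrees of the branch vertices sum to at most $3a+6c$, and there are at most $2a+3c$ segments.*

*Proof.* It suffices to consider a connected graph that has an edge and is not a cycle. We have $\sum_v(\deg v-2)=2c-2$, and $\deg v\le3(\deg v-2)$ at branch vertices. This gives the first bound. The second follows because both ends of a segment are leaves or branch vertices. $\square$

A set of edges is *$d$-spaced* if any two of its leaves are at distance at least $d$ in it. In particular, leafless sets are $d$-spaced.

**Lemma 2.3.** *Consider a graph of girth at least $g$ on at most $N$ vertices, and an integer $1\le d<g/2$. The number of $d$-spaced sets with at most $m$ edges is at most $N^{8m/d}$. Every subgraph with $m$ edges has cycle rank at most $(8m/d)\log_2N$.*

*Proof.* Let $X$ be $d$-spaced. Order its edges cyclically at every vertex, and consider the closed walks that always leave a vertex by the edge following the one they arrived on. Together these walks traverse each edge twice, and they backtrack only at leaves.

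Cut the walks at the leaves. Each resulting walk has length $w\ge d$, so it splits into at most $2w/d$ paths of length at most $d$. Hence $X$ is determined by a list of $\lfloor4m/d\rfloor$ pairs of vertices.

For the second claim, a subgraph of cycle rank $c$ contains $2^c$ edge sets with all degrees even, and these are leafless. $\square$

A random coloring of a graph is *1-dependent* if its restrictions to any two sets at distance greater than 1 are independent.

**Theorem 2.4** ([8]; [7, Theorem 1]). *There are 1-dependent random proper 4-colorings of $\mathbb Z$ and of the $m$-cycle, for every $m\ge3$, that are invariant under shifts and reflections. Any $m-1$ consecutive colors on the $m$-cycle have the same law as $m-1$ consecutive colors on $\mathbb Z$.*

We need the following consequence, which we prove in the appendix.

**Lemma 2.5.** *Let $\ell$ be a power of 2. On $\mathbb Z$, and on every cycle of length greater than $20\ell$, there is a random set of vertices, called markers, with the following properties.*

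1. *Its law is invariant under shifts and reflections.*
2. *The distance between consecutive markers is between $\ell$ and $2\ell$.*
3. *Take finitely many disjoint arcs such that every gap between consecutive arcs has length greater than $20\ell$. (For a single arc on a cycle, the gap is the complementary arc.) Then the marker sets on the arcs are independent, and each has the same law as on an interval of $\mathbb Z$.*

On a finite path we use the restriction of the process on $\mathbb Z$. On a disjoint union of paths and cycles we use independent processes.

**Theorem 2.6** (Lubotzky, Phillips and Sarnak [11]). *For every prime $p\equiv1\pmod 4$ there is an explicit infinite family of non-bipartite $(p+1)$-regular graphs with the following properties. A graph in the family with $n$ vertices has girth at least $\frac23\log_pn$. All eigenvalues of its random walk matrix, except the top one, have absolute value at most $\lambda=2\sqrt p/(p+1)$.*

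We call these the *LPS graphs*.

## 3 Sherali–Adams Relaxations and Girth

Let $G=(V,E)$ be a graph. Suppose that each vertex $v$ has a finitely supported distribution $\nu_v$ of labels. Suppose also that each edge $e=uv$ has a coupling of $\nu_u$ and $\nu_v$, with density $p_e(x_u,x_v)$ relative to $\nu_u\times\nu_v$.

**Theorem 3.1.** *There is an absolute constant $C$ for which the following holds. Suppose that $G$ has girth at least $g$, that $p_e\le q$ for all $e$, and that $k\ge2$ and*

$$\frac{Cq\log(kg)}{g}\le\mu\le1.$$

*Then there are consistent distributions on all sets of at most $k$ vertices such that*

1. *the labels on each edge $e$ have density $(1-\mu)p_e+\mu$;*
2. *the labels of vertices $u,v$ at distance at least $g/3$ have law $\nu_u\times\nu_v$.*

The proof occupies Sections 4–6, and we now fix its notation. Let $\ell$ be the largest power of 2 not exceeding $g/10^5$, and let $\beta$ be the power of $1/4$ in $(\mu/32,\mu/8]$. Put

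$$L=3000\ell,\qquad N=(kg)^{14},\qquad\theta=e^{-\mu\ell/(6q)}.$$

If $C$ is large enough, then $g$ is large, $q\le g$, $\mu\ge1/g$, and

$$\theta\le N^{-20},\qquad\beta\ell\ge1000\ln N.\tag{1}$$

A *long path* is a path with exactly $\ell$ edges. A *packing* is a set $\mathcal I$ of edge-disjoint long paths. We write $\operatorname{ends}(\mathcal I)$ for the set of their first and last edges.

**Definition 3.2.** *A subgraph $H$ of $\Gamma$ is $t$-closed in $\Gamma$ if it contains every path of $\Gamma$ of length at most $t$ whose ends lie in $V(H)$.*

**Definition 3.3.** *A block is a nonempty leafless set of edges that has no bare path of length $L$. A graph is thin if it contains no block.*

Thinness is a variant of the path decomposability of [1, 3]. A thin graph with $m$ edges has cycle rank at most $m/L$. Indeed, we can remove all its edges by pruning leaves and deleting bare paths of length $L$, and each such deletion lowers the rank by at most one.

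Let $\mathbb E_T$ denote the average over the labels outside $T$, drawn independently from the distributions $\nu_v$. For a function $f$ of all the labels, write $f_T=\mathbb E_Tf$. If $f$ has mean 1 and $f_T\ge0$ whenever $|T|\le k$, then the functions $f_T$ are the densities of a consistent family. We will construct such an $f$.

Finally, let

$$Z_T(H)=\mathbb E_T\prod_{e\in H}p_e\ \ge0.$$

Averaging $p_e$ over either variable gives 1. So $Z_T(H)$ does not change when we delete an edge that ends in a leaf outside $T$.

## 4 Signed Solutions on Thin Graphs

**Theorem 4.1.** *For every thin spanning subgraph $\Lambda$ of $G$ there is a function $\varphi^\Lambda$ with the following property. If $H$ is $300\ell$-closed in $\Lambda$ and $T\subset V(H)$, then*

$$\varphi^\Lambda_T=\sum_{\mathcal I}\ \sum_{B\subset\operatorname{ends}(\mathcal I)}c_H(\mathcal I,B)\,Z_T(H\setminus B),\tag{2}$$

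*where $\mathcal I$ ranges over the packings in $H$. The coefficients depend only on $H$, $\mathcal I$ and $B$. They have absolute value at most 1, and $c_H(\varnothing,\varnothing)=1$.*

Taking $H$ empty shows that $\varphi^\Lambda$ has mean 1.

We begin with the definition of $\varphi^\Lambda$. For $S\subset V$, let $Y(S)$ consist of $S$ and all paths of $\Lambda$ of length at most $20\ell$ between vertices of $S$. If $Y(S)$ has a branch vertex, put $\alpha(S)=0$. Otherwise $Y(S)$ is a disjoint union of paths and cycles, and we put

$$\alpha(S)=\Pr(\text{every vertex of }S\text{ is a marker of }Y(S)).$$

For a set of edges $F$, let $W_v(F)$ be the number of long paths of $\Lambda$ with midpoint $v$ whose first and last edges lie in $F$. Define

$$h(F)=\sum_{S\subset V}(-1)^{|S|}\alpha(S)\prod_{v\in S}W_v(F),\qquad
\varphi^\Lambda=\sum_{F\subset\Lambda}h(F)\prod_{e\in F}(p_e-1).$$

If $h$ were identically 1, the last sum would be the expansion of $\prod_{e\in\Lambda}p_e$. The purpose of $h$ is to remove the terms that leave $H$.

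**Lemma 4.2.** *Let $H$ be $300\ell$-closed in $\Lambda$. If $F\subset\Lambda$ is not contained in $H$ and has no leaf outside $V(H)$, then $h(F)=0$.*

*Proof.* Let $H'$ be the smallest $20\ell$-closed subgraph of $\Lambda$ that contains $H\cup F$. Every vertex of $H'$ outside $V(H)$ has degree at least 2 in $H'$.

We first find a long bare path in $H'$. Take the $m\ge1$ edges of $H'$ that are not in $H$, and split each vertex of $H$ into separate leaves, one for each incident edge. Since $H$ is closed and the girth is large, any two leaves of the resulting graph are at distance greater than $300\ell$.

So paths of length $150\ell$ starting at different leaves are edge-disjoint, and there are at most $m/(150\ell)$ leaves. The cycle rank is at most $m/L$. By Lemma 2.2, there are at most

$$\frac{2m}{150\ell}+\frac{3m}{3000\ell}<\frac{m}{50\ell}$$

segments. Hence $H'$ has a bare path $P$ of length $50\ell$ whose inner vertices lie outside $V(H)$.

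Some edge of $P$ lies in $F$. Otherwise, deleting the inner vertices of $P$ would leave a smaller $20\ell$-closed subgraph containing $H\cup F$. No inner vertex of $P$ is a leaf of $F$, so all of $P$ lies in $F$.

Let $J$ consist of $2\ell$ consecutive vertices in the middle of $P$. A long path whose end edges lie in $F$ is contained in $H'$. Therefore $W_v(F)=0$ for $v\notin V(H')$, and $W_v(F)=1$ for $v\in J$. It now suffices to show that, for every $S_0\subset V(H')\setminus J$,

$$\sum_{S_1\subset J}(-1)^{|S_1|}\alpha(S_0\cup S_1)=0.\tag{3}$$

The graphs $Y(S_0\cup S_1)$ all lie in $H'$. They differ only within distance $20\ell$ of $J$, where all vertices have degree 2 in $H'$. So either all of them have a branch vertex, in which case (3) is trivial, or none does.

In the second case, let $Y^*=Y(S_0\cup J)$ and $S=S_0\cup S_1$. Each component of $Y(S)$ is either a cycle of $Y^*$ or an arc of $Y^*$ with ends in $S$. A gap between consecutive arcs is longer than $20\ell$, since otherwise it would belong to $Y(S)$. By Lemma 2.5, $\alpha(S)=\Pr(S\subset M)$, where $M$ is the marker set of $Y^*$.

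The left side of (3) therefore equals $\Pr(S_0\subset M,\ J\cap M=\varnothing)$. This is zero, because any $2\ell$ consecutive vertices contain a marker. $\square$

*Proof of Theorem 4.1.* The average $\mathbb E_T$ annihilates the term of every $F$ that has a leaf outside $T$. Together with Lemma 4.2, this gives

$$\varphi^\Lambda_T=\mathbb E_T\sum_{F\subset H}h(F)\prod_{e\in F}(p_e-1).$$

For $F\subset H$, only long paths in $H$ contribute to $W_v(F)$. For $S\subset V(H)$, the number $\alpha(S)$ is determined by $H$. If $\alpha(S)\ne0$, the vertices of $S$ are at pairwise distance at least $\ell$, so long paths centered at distinct vertices of $S$ are edge-disjoint. Thus, for $F\subset H$,

$$h(F)=\sum_{\mathcal I}c(\mathcal I)\,\mathbf 1[\operatorname{ends}(\mathcal I)\subset F],$$

where $|c(\mathcal I)|\le1$ and $c(\varnothing)=1$. Equation (2) follows from the identity

$$\sum_{D\subset F\subset H}\ \prod_{e\in F}(p_e-1)=\prod_{e\in D}(p_e-1)\prod_{e\in H\setminus D}p_e=\sum_{B\subset D}(-1)^{|B|}\prod_{e\in H\setminus B}p_e,$$

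applied with $D=\operatorname{ends}(\mathcal I)$. $\square$

## 5 Signed Distributions of Thin Subgraphs

In this section we pass from thin graphs to arbitrary graphs of girth $g$.

**Theorem 5.1.** *For every spanning subgraph $\Gamma$ of $G$ there is a signed measure $\sigma^\Gamma$ of total mass 1 on the thin spanning subgraphs $\Lambda\subset\Gamma$ with the following properties.*

1. *For every set of edges $F$, we have $|\sigma^\Gamma\{\Lambda:F\subset\Lambda\}|\le1$.*
2. *Let $H$ be $9L$-closed in $\Gamma$, with at most $N$ vertices, and let $B\subset H$. Then*
$$|\sigma^\Gamma\{\Lambda:H\cap\Lambda=H\setminus B\}|\le(4\beta)^{|B|}.$$
*The left side is zero unless $B$ lies in the core of $H$.*

The idea is to choose a few *witness* edges in every block, and to exclude by Möbius inversion the sets that contain all witnesses of a block. The witnesses must be dense enough to determine the block. They must also be sparse when collected over all blocks of a small subgraph.

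Define $i^*$ by $4^{i^*}\beta=1$. Choose independent random sets $E_0,\dots,E_{i^*}$, where $E_i$ contains each edge independently with probability $4^i\beta$. Let $d_i=\ell/2^i$. These are positive integers by (1).

Let $z$ be a branch vertex of a block $U$. Take the least $i$ such that some path of $U$ of length $d_i$ starting at $z$ meets $E_i$. Such an $i$ exists because $E_{i^*}=E$. Choose one such path by a fixed rule, and call its first edge in $E_i$ a *witness of level $i$*. Let $w(U)$ be the set of witnesses of all branch vertices of $U$.

**Lemma 5.2.** *Let $U\subset\Gamma$ be a block, and let $H$ be $9L$-closed in $\Gamma$. If $w(U)\subset H$, then $U\subset H$.*

*Proof.* In $U$, every vertex is within distance $L$ of a branch vertex, and hence within distance $2L$ of $V(H)$. Extend an edge $e\in U$ by $2L$ steps in both directions without backtracking. Join each end to $V(H)$ by a path of $U$ of length at most $2L$.

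We have used at most $8L+1<g$ edges, so they form a tree. In this tree, $e$ separates the two vertices of $H$ that we reached. The path between them contains $e$ and lies in $H$. $\square$

**Lemma 5.3.** *Let $K\subset G$ have at most $N$ vertices, and let $W$ be the union of the sets $w(U)$ over all blocks $U\subset K$. Then $\Pr(B\subset W)\le(2\beta)^{|B|}$ for every set of edges $B$.*

*Proof.* Fix $i\ge1$ and write $d=d_i$. Let $C_i$ be the set of middle edges of paths of length $2d+1$ in $K\setminus E_{i-1}$. Let $n_i$ be the sum of the degrees of the branch vertices of $C_i$. Note that $n_i$ is a nonincreasing function of $E_{i-1}$.

*There are at most $n_i$ witnesses of level $i$.* Suppose that a branch vertex $z$ of $U\subset K$ has a witness $e$ of level $i$. Then no path of $U$ of length $2d$ from $z$ meets $E_{i-1}$. Since $U$ is leafless, all its paths of length $d$ from $z$ lie in $C_i$. In particular, $z$ is a branch vertex of $C_i$.

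Let $z'$ be the last branch vertex of $C_i$ before $e$ on the chosen path. Then $e$ is the first edge of $E_i$ on a segment of $C_i$ that leaves $z'$. There are $n_i$ ways to choose $z'$ and the first edge of that segment.

*For every integer $s\ge0$, we have*

$$\Pr(n_i\ge s)\le8^{-is}.\tag{4}$$

To prove this, suppose that $n_i\ge s\ge1$. By the definition of $C_i$, a non-backtracking walk in $K\setminus E_{i-1}$ whose first and last edges lie in $C_i$ lies entirely in $C_i$.

Extend $C_i$ beyond each of its leaves by a path of length $d$ in $K\setminus E_{i-1}$. An extension cannot return to $C_i$ or meet another extension. If it did, the preceding observation would put its first edge in $C_i$.

The extended graph $X$ is therefore $d$-spaced. It avoids $E_{i-1}$, it has $m\ge d$ edges, and it has at most $m/d$ leaves. Put $t=\lfloor m/d\rfloor\ge1$. Lemmas 2.2 and 2.3 give

$$s\le\frac{3m}d+\frac{48m}d\log_2N\le102\,t\log_2N.$$

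For a given $t$, there are at most $N^{16t}$ choices of $X$. Each avoids $E_{i-1}$ with probability at most $\exp(-4^{i-1}\beta dt)$. By (1),

$$4^{i-1}\beta d=2^{i-2}\beta\ell\ge500\,i\ln N.$$

Summing over the integers $t\ge s/(102\log_2N)$ gives a probability of at most $2^{-400is/102}\le8^{-is}$. This proves (4).

Now suppose that $B\subset W$. Then $B$ has a partition $B_0,\dots,B_{i^*}$ such that $B_i\subset E_i$ for all $i$ and $|B_i|\le n_i$ for all $i\ge1$. Conditioning on $B_{i-1}\subset E_{i-1}$ can only decrease the probability that $n_i\ge|B_i|$. Since the sets $E_i$ are independent, a fixed partition has these properties with probability at most

$$\prod_{i\ge0}(4^i\beta)^{|B_i|}\,8^{-i|B_i|}=\prod_{i\ge0}(2^{-i}\beta)^{|B_i|}.$$

The sum over all partitions is at most $(2\beta)^{|B|}$. $\square$

*Proof of Theorem 5.1.* First fix the sets $E_i$. For $F\subset\Gamma$, put $\chi(F)=0$ if $w(U)\subset F$ for some block $U\subset\Gamma$, and put $\chi(F)=1$ otherwise. Define

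$$\sigma(\Lambda)=\sum_{\Lambda\subset F\subset\Gamma}(-1)^{|F\setminus\Lambda|}\chi(F).$$

By Möbius inversion, $\sigma\{\Lambda:F\subset\Lambda\}=\chi(F)$ for $F\subset\Gamma$. In particular, the total mass is $\chi(\varnothing)=1$. If $\Lambda$ contains a block, every term of $\sigma(\Lambda)$ vanishes, so $\sigma$ is supported on thin graphs.

Let $K$ be the core of $H$, and define $W\subset K$ as in Lemma 5.3. By Lemma 5.2, for $F\subset H$ the value $\chi(F)$ depends only on $F\cap W$. By inclusion–exclusion,

$$\sigma\{\Lambda:H\cap\Lambda=H\setminus B\}=\sum_{B'\subset B}(-1)^{|B'|}\chi\big((H\setminus B)\cup B'\big).$$

This sum vanishes unless $B\subset W$, and its absolute value is at most $2^{|B|}$. Let $\sigma^\Gamma$ be the average of $\sigma$ over the sets $E_i$, and apply Lemma 5.3. $\square$

## 6 Proof of Theorem 3.1

Let $\Gamma$ be obtained from $G$ by deleting each edge independently with probability $\mu$. Define

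$$\psi^\Gamma=\sum_\Lambda\sigma^\Gamma(\Lambda)\,\varphi^\Lambda,\qquad f=\mathbb E_\Gamma\,\psi^\Gamma.$$

The function $f$ has mean 1.

Suppose that $H$ is $9L$-closed in $\Gamma$, has at most $N$ vertices, and contains $T$. Let $K$ be its core. For every $\Lambda\subset\Gamma$, the graph $H\cap\Lambda$ is $300\ell$-closed in $\Lambda$. Since $4\beta\le\mu/2$, Theorems 4.1 and 5.1 give

$$|\psi^\Gamma_T|\le\sum_{B\subset K}(\mu/2)^{|B|}\sum_{\mathcal I\text{ in }H}\ \sum_{B'\subset\operatorname{ends}(\mathcal I)}Z_T\big(H\setminus(B\cup B')\big).\tag{5}$$

They also give

$$\psi^\Gamma_T=Z_T(H)\quad\text{if $H$ contains no long path.}\tag{6}$$

Let $T=\{u,v\}$, where $u$ and $v$ are either adjacent or at distance at least $g/3>9L$. The subgraph of $\Gamma$ induced on $T$ is then $9L$-closed, so (6) yields properties 1 and 2 of the theorem.

It remains to prove that $f_T\ge0$ for $|T|\le k$. Fix $T$ and its labels, and write $Z$ for $Z_T$.

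The smallest closed subgraph containing $T$ may be huge, so we search for a closed subgraph adaptively. Suppose that we have found edge-disjoint long paths $P_1,\dots,P_i$ in $\Gamma$; initially $i=0$. Let

$$V_i=T\cup V(P_1)\cup\dots\cup V(P_i).$$

Let $A_i$ consist of $V_i$ and all paths of $G$ of length at most $10L$ between vertices of $V_i$. If $\Gamma\cap A_i$ contains a long path that is edge-disjoint from $P_1,\dots,P_i$, choose one by a fixed rule and call it $P_{i+1}$. Stop when there is no such path, or when $i$ reaches $\tau=(kg)^5$. Let $j$ be the final value of $i$.

Since $10L<g/2$, each $A_i$ has at most $(\tau g)^2g\le N$ vertices. The graph $A_i$ is determined by $P_1,\dots,P_i$. So there are at most $N^{2i}$ possible sequences of $i$ paths.

**Lemma 6.1.** *Suppose that $j<\tau$, and let $A=A_j$. There is a subgraph $H\subset\Gamma\cap A$ that contains $T$, is $9L$-closed in $\Gamma$, and satisfies $Z(H\setminus B)=Z((\Gamma\cap A)\setminus B)$ for all $B\subset H$.*

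*Proof.* Obtain $H$ from $\Gamma\cap A$ by repeatedly deleting vertices outside $V_j$ of degree at most 1. The identity for $Z$ follows.

A non-backtracking walk in $H$ can be continued until it reaches $V_j$. It does so in fewer than $\ell$ steps, since otherwise the search would have found another path.

Suppose that $H$ is not closed. Then some path of $\Gamma$ of length at most $9L$ has its ends in $V(H)$ and has no edge in $H$. Extend it at both ends, within $H$, until it reaches $V_j$. The result is a path of length at most $10L$ between vertices of $V_j$. It lies in $\Gamma\cap A$ and survives the deletions, which is a contradiction. $\square$

Write $f_T=m_0+m_1+m_2$, where the three terms are the contributions of the events $j=0$, $0<j<\tau$ and $j=\tau$. By Lemma 6.1 and (6),

$$m_0=\mathbb E_\Gamma\big[\mathbf 1[j=0]\,Z(\Gamma\cap A_0)\big]\ge0.$$

Put $\tilde p_e=(1-\mu)p_e+\mu$, so that $\mu\le\tilde p_e\le q$. For a fixed graph $A$, let

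$$\tilde Z(A)=\mathbb E_\Gamma\,Z(\Gamma\cap A)=\mathbb E_T\prod_{e\in A}\tilde p_e.$$

**Lemma 6.2.** *If a fixed graph $A\subset G$ contains $A_0$ and has at most $N$ vertices, then $\tilde Z(A)\le2m_0$.*

*Proof.* We have $(1-\mu)p_e=\tilde p_e-\mu\le(1-\mu/q)\tilde p_e$. So for every long path $P\subset A$,

$$\mathbb E_\Gamma\big[\mathbf 1[P\subset\Gamma]\,Z(\Gamma\cap A)\big]\le(1-\mu/q)^\ell\,\tilde Z(A)\le\theta\tilde Z(A).$$

There are at most $N^2$ such paths. Hence at least half of $\tilde Z(A)$ comes from graphs $\Gamma$ for which $\Gamma\cap A$ has no long path.

For these graphs, $j=0$. Moreover, $\Gamma\cap A$ is a forest in which every path between vertices of $T$ lies in $A_0$. Pruning the leaves outside $T$ shows that $Z(\Gamma\cap A)=Z(\Gamma\cap A_0)$. $\square$

**Lemma 6.3.** $|m_1|\le m_0/4$.

*Proof.* Apply (5) to the graph $H$ of Lemma 6.1. Fix the sequence $P_1,\dots,P_j$, and hence $A=A_j$. Also fix the core $K\subset A$, the packing $\mathcal I$ in $A$, and the set $B'\subset\operatorname{ends}(\mathcal I)$. Let $X$ be the set of edges that belong to some $P_i$, to $K$, or to a path of $\mathcal I$.

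These choices can occur only if $X\subset\Gamma$. So their total contribution is at most

$$\mathbb E_\Gamma\Big[\mathbf 1[X\subset\Gamma]\sum_{B\subset X}(\mu/2)^{|B|}\,Z\big((\Gamma\cap A)\setminus(B\cup B')\big)\Big].\tag{7}$$

When all labels are fixed, this expression factors over the edges of $A$:

- An edge outside $X$ contributes $\tilde p_e$.
- An edge of $X\setminus B'$ contributes $(1-\mu)(p_e+\mu/2)\le\tilde p_e-\mu/2\le e^{-\mu/(2q)}\,\tilde p_e$.
- An edge of $B'$ contributes $(1-\mu)(1+\mu/2)\le e^{-\mu/(2q)}\,\tilde p_e/\mu$.

We have $|X|\ge(j\ell+|K|+|\mathcal I|\ell)/3$. By Lemma 6.2, expression (7) is therefore at most

$$\mu^{-|B'|}e^{-\mu|X|/(2q)}\,\tilde Z(A)\le2m_0\,\mu^{-|B'|}\,\theta^{\,j+|K|/\ell+|\mathcal I|}.$$

We now sum over the choices, using (1). The sum over $\mathcal I$ and $B'$ gives a factor of at most $(1+4\theta/\mu^2)^{N^2}\le2$.

A nonempty core has $t=\lfloor|K|/\ell\rfloor\ge1$. By Lemma 2.3, there are at most $N^{16t}$ cores with a given $t$. So the sum over $K$ gives a factor of at most $1+\sum_{t\ge1}(N^{16}\theta)^t\le2$.

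Finally, summing over the sequences of paths gives

$$|m_1|\le8m_0\sum_{j\ge1}(N^2\theta)^j\le m_0/4.\qquad\square$$

The event $j=\tau$ is so unlikely that a crude estimate suffices.

**Lemma 6.4.** $|m_2|\le m_0/4$.

*Proof.* We first show that $|\psi^\Gamma_T|\le\exp((kg)^4)$ for every $\Gamma$.

Given a thin graph $\Lambda$, build a $300\ell$-closed subgraph $H$ as follows. Start with the vertices of $T$. As long as it is possible, add a path of $\Lambda$ of length at most $300\ell$ whose ends lie in $V(H)$ and whose edges and inner vertices are new.

After $s$ steps, the number of edges minus the number of vertices is $s-|T|$. By thinness, this is at most $300\ell s/L=s/10$. Thus $s\le2k$, and $H$ has at most $kg$ vertices and at most $kg$ edges. By (2), $\varphi^\Lambda_T$ is determined by $H$, and

$$|\varphi^\Lambda_T|\le5^{(kg)^2}q^{kg}.$$

To find $H$, we only need to test edges that lie on paths of $G$ of length at most $300\ell$ between vertices of $H$. So, on thin graphs, $\varphi^\Lambda_T$ is computed by a decision tree of depth at most $D=k^2g^3$.

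This tree has at most $2^D$ leaves. By part 1 of Theorem 5.1 and inclusion–exclusion, the measure of each leaf under $\sigma^\Gamma$ is at most $2^D$ in absolute value. Hence

$$|\psi^\Gamma_T|\le4^D\,5^{(kg)^2}q^{kg}\le\exp((kg)^4).$$

Next, $\Pr(j=\tau)\le(N^2(1-\mu)^\ell)^\tau\le e^{-\tau}$. So $|m_2|\le\exp((kg)^4-(kg)^5)$.

On the other hand, $A_0$ has at most $k^2g$ edges. By Lemma 6.2, $m_0\ge\mu^{k^2g}/2\ge\exp(-k^2g^2)/2$. The claim follows. $\square$

Lemmas 6.3 and 6.4 give $f_T\ge m_0/2\ge0$. This completes the proof of Theorem 3.1. $\square$

## 7 Relaxations for MAX CUT and Vertex Cover

We measure a cut by the fraction of edges it contains, and a vertex cover by the fraction of vertices it contains. In the applications, whenever Theorem 3.1 would require $\mu>1$, the stated bound is trivial.

**Theorem 7.1.** *I. On every graph of girth at least $g$, the MAX CUT relaxation has value at least $1-O(\log(rg)/g)$ after $r\ge1$ rounds.*

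*II. On an LPS graph with $n$ vertices and girth $g$, the value after $r$ rounds is at most $1-\Omega(\min\{1,\log r/g\})$, for $5\le r\le n$.*

*III. For every $\varepsilon\in(0,1/2)$, all sufficiently large LPS graphs of a suitable degree have integrality gap at least $2-\varepsilon$ after $n^{\Omega(\varepsilon/\log(1/\varepsilon))}$ rounds.*

*All implied constants are absolute.*

*Proof.* I. Apply Theorem 3.1 with uniform $\pm1$ labels, $p_{uv}=2\cdot\mathbf 1[x_u\ne x_v]$ and $k=2r+3$. Every edge is cut with probability $1-\mu/2$. Now apply Lemma 2.1.

II. We use the sampling argument of [12, 9]; see also [10]. Suppose that consistent distributions on sets of size $r$ have value at least $1-\varepsilon$, where $0<\varepsilon\le1/16$. For a symmetric matrix $Q$ whose absolute row sums are at most 1, put

$$\Phi(Q)=\frac1n\sum_{u,v}Q_{uv}\,\mathbb E[x_ux_v].$$

Fix $u$ and sample $r-1$ terms $\xi_1,\dots,\xi_{r-1}$ independently. Each term is $\operatorname{sign}(Q_{uv})x_v$ with probability $|Q_{uv}|$, and is 0 with the remaining probability. Then draw the labels from the local distribution on $u$ and the sampled vertices. The average $\bar\xi$ of the terms satisfies

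$$(\mathbb E\,x_u\bar\xi)^2\le\mathbb E\,\bar\xi^2\le\mathbb E\,\xi_1\xi_2+\frac2{r-1}.$$

Averaging over $u$ gives

$$\Phi(Q^2)\ge\Phi(Q)^2-\frac2{r-1}.\tag{8}$$

Let $P$ be the random walk matrix. The triangle inequality along a walk gives $(-1)^s\Phi(P^s)\ge1-2s\varepsilon$. Put $t=\lfloor1/(4\varepsilon)\rfloor-1\ge1/(8\varepsilon)$ and $Q=P^t(I-P)/2$. Then $|\Phi(Q)|\ge1/2$.

Let $m$ be the largest power of 2 with $4^m\le r-1$. Repeated use of (8) gives $|\Phi(Q^m)|\ge2\cdot4^{-m}\ge1/n$. All eigenvalues of $Q$ have absolute value at most $\lambda^t$, so $|\Phi(Q^m)|\le\sqrt n\,\lambda^{tm}$. Hence $tm\log(1/\lambda)\le\frac32\log n$, and

$$\varepsilon\ge\frac1{8t}=\Omega\left(\frac{\log r\,\log p}{\log n}\right)=\Omega\left(\frac{\log r}g\right).$$

III. Every cut in an LPS graph has value at most $(1+\lambda)/2\le1/2+1/\sqrt p$. Take $p=\Theta(1/\varepsilon^2)$ and $r=n^\gamma$. By part I, the relaxation has value at least $1-O(\gamma\log p)-o(1)$. Let $\gamma$ be a small multiple of $\varepsilon/\log p$. $\square$

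**Theorem 7.2.** *On every graph of girth at least $g$ and maximum degree $\Delta\ge1$, the Vertex Cover relaxation has value at most $1/2+O(\Delta\log(\Delta rg)/g)$ after $r$ rounds.*

*Proof.* We convert cuts to covers as in [3, Theorem 5.4]. Use the distributions from Theorem 7.1, part I, with $k=(\Delta+1)(r+3)$. Put $u$ in the cover if $x_u=1$ or if some neighbor of $u$ has the same label as $u$. This gives consistent distributions of vertex covers on sets of size $r+3$. Each vertex is chosen with probability at most $1/2+\Delta\mu/2$. $\square$

An independent set in an LPS graph has at most $\lambda n$ vertices. So for every $\varepsilon>0$, large LPS graphs of a suitable degree have Vertex Cover gap $2-\varepsilon$ after $n^{\gamma(\varepsilon)}$ rounds, for some $\gamma(\varepsilon)>0$.

## 8 Relaxations for Sparsest Cut and Multicut

The Sparsest Cut relaxation with uniform demands minimizes $\sum_{uv\in E}y_{uv}\big/\sum_{\{u,v\}}y_{uv}$. A $\Delta$-regular graph has *expansion $\eta$* if at least $\eta\Delta|S|$ edges leave every set $S$ of at most $n/2$ vertices.

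**Theorem 8.1.** *Let $G$ be a regular graph of degree $\Delta\ge3$, with expansion $\eta$ and girth at least $g$. After $r$ rounds, the integrality gap for Sparsest Cut on $G$ is $\Omega(\eta g/\log(rg))$. In particular, on LPS graphs of a fixed degree the gap is*

$$\Omega\left(\frac{\log n}{\log r+\log\log n}\right).$$

*Proof.* Apply Theorem 3.1 with uniform $\pm1$ labels, $p_{uv}=2\cdot\mathbf 1[x_u=x_v]$ and $k=2r+3$. Then $y_{uv}=\mu/2$ on edges, and $y_{uv}=1/2$ on pairs at distance at least $g/3$.

Balls in $G$ grow exponentially up to radius $g/2-1$. Since $g$ is large, at least $n^2/4$ pairs are at distance at least $g/3$. So the relaxation has value at most $2\mu\Delta/n$, while every cut has value at least $\eta\Delta/n$. $\square$

**Corollary 8.2.** *For infinitely many $n$, there are explicit Multicut instances on $n$ vertices with integrality gap $\Omega(\log n/(\log r+\log\log n))$ after $r$ rounds.*

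*Proof.* The reduction of [3, Section 8] takes a graph with maximum cut less than $2/3$ and relaxation value $1-\varepsilon$. It produces a Multicut instance with twice as many vertices and gap $\Omega(1/\varepsilon)$. Apply it to the LPS graphs with $p=41$, and use part I of Theorem 7.1. $\square$

## 9 Relaxations for Unique Games and Other Constraint Satisfaction Problems

**Theorem 9.1.** *Every instance of Unique Games with $q$ labels on a graph of girth at least $g$ has Sherali–Adams value at least $1-O(q\log(rg)/g)$ after $r$ rounds.*

*Proof.* Consistent distributions on sets of size $O(r)$ give a feasible solution [3, Section 6]. Apply Theorem 3.1 with uniform labels and $p_{uv}=q\cdot\mathbf 1[\pi_{uv}(x_u)=x_v]$. Every constraint holds with probability at least $1-\mu$. $\square$

For a general constraint satisfaction problem, a solution of the *basic LP* consists of a distribution for each variable and a distribution for each constraint, with matching marginals. Ghosh and Tulsiani [6] transfer gaps for this LP to the Sherali–Adams hierarchy by constructing random instances. The next theorem compares the two relaxations on every instance of large girth.

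**Theorem 9.2.** *For every alphabet size $s$, arity $a$ and $\varepsilon\in(0,1)$, there are $c>0$ and $g_0$ with the following property. Suppose that the variable–constraint incidence graph of an instance has girth at least $g\ge g_0$, and that its basic LP has value $v$. Then there are consistent distributions on sets of at most $e^{cg}$ variables with value at least $v-\varepsilon$.*

*Proof.* Mix every distribution in an optimal LP solution with the uniform distribution, giving the latter weight $\varepsilon/2$. This loses at most $\varepsilon/2$ in value, and every variable now takes each of its values with probability at least $\varepsilon/(2s)$.

Apply Theorem 3.1 to the incidence graph. The label of a constraint is an assignment to its variables, drawn from its distribution. The coupling on an edge makes the variable agree with this assignment, so its density is at most $q=2s/\varepsilon$.

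Take $\mu=\varepsilon/(2a)$. For a suitable $c$ and large $g$, we may take $k=\lfloor e^{cg}\rfloor\ge a+1$. All variables of a constraint then agree with its label with probability at least $1-a\mu=1-\varepsilon/2$. $\square$

## A Proof of Lemma 2.5

We repeatedly thin out the markers using a coloring, as in the ruling sets of Cole and Vishkin [4]. For $\ell=1$, every vertex is a marker.

Suppose that we have the process for $\ell$. Color its markers, in their order along the line or cycle, using Theorem 2.4. Go through the four colors in turn, and keep a marker if neither neighboring marker has been kept. Consecutive kept markers are two or three steps apart in the old sequence, so their distance is between $2\ell$ and $6\ell$.

Add the midpoint of every gap longer than $4\ell$, breaking ties with independent fair coins. All distances between consecutive markers are now between $2\ell$ and $4\ell$. The construction is invariant under shifts and reflections. This proves properties 1 and 2 for $2\ell$.

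Whether an old marker is kept depends only on the colors within three steps of it in the old sequence. So the new markers on an arc are determined by the coins and by the colored old markers within distance $9\ell$ of the arc.

Take arcs whose gaps are longer than $40\ell$, and enlarge each by $9\ell$ on both sides. The gaps are still longer than $20\ell$. By induction, the old markers on the enlarged arcs are independent and have the same laws as on $\mathbb Z$.

Every gap contains an old marker in its interior. Hence, given the old markers, Theorem 2.4 shows that the colorings on the enlarged arcs are independent, and each is distributed as a stretch of the coloring of $\mathbb Z$. This proves property 3 for $2\ell$. $\square$
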